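# When the Fletcher–Reeves method converges without sufficient decrease

Claude

*Autonomous unpublished manuscript*

This paper determines how much decrease of the objective function the Fletcher–Reeves (FR) method needs when its line search satisfies a two-sided curvature condition with parameters $\sigma_1$ and $\sigma_2$. If the function is twice continuously differentiable and has a bounded level set, we prove that the Armijo condition can be replaced by $f(x_{k+1})\le f(x_k)$, without losing the guarantee $\liminf\|\nabla f(x_k)\|=0$, if and only if $\sigma_1+2\sigma_2\le1$. The convergence result also allows a semialgebraic term with a locally Lipschitz gradient. For the remaining parameters with $\sigma_1+\sigma_2\le 1$, and for functions that are only bounded below with a Lipschitz gradient, we find exactly how fast a nonincreasing Armijo parameter may tend to zero.

## 1. Introduction

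We consider the unconstrained problem

$$\min_{x\in\mathbb R^n}f(x),\tag{1.1}$$

and write $g=\nabla f$, $f_k=f(x_k)$ and $g_k=g(x_k)$. A conjugate gradient method computes

$$x_{k+1}=x_k+\alpha_kd_k,\tag{1.2}$$

$$d_1=-g_1,\qquad d_k=-g_k+\beta_kd_{k-1}\quad(k\ge2),\tag{1.3}$$

where $\alpha_k\ge0$ comes from a line search. The method of Fletcher & Reeves (1964) uses

$$\beta_k=\|g_k\|^2/\|g_{k-1}\|^2.\tag{1.4}$$

It is called globally convergent if it either reaches a stationary point or gives

$$\liminf_{k\to\infty}\|g_k\|=0.\tag{1.5}$$

Global convergence was established for exact searches by Zoutendijk (1970) and Powell (1984), and for strong Wolfe searches with parameter $\sigma<\frac12$ by Al-Baali (1985). Dai & Yuan (1996) considered the conditions

$$f_k-f_{k+1}\ge-\delta\alpha_kg_k^Td_k,\tag{1.6}$$

$$\sigma_1g_k^Td_k\le g_{k+1}^Td_k\le-\sigma_2g_k^Td_k,\tag{1.7}$$

with $0<\delta<\sigma_1<1$ and $0<\sigma_2<\infty$. Their Theorem 2.3 gives (1.5) when $f$ is bounded below, $g$ is Lipschitz continuous and no direction is uphill. They also showed that uphill directions are excluded precisely when $\sigma_1+\sigma_2\le1$.

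Later work treats further Wolfe and Armijo searches (Dai (1999)), other choices of $\beta_k$ (Dai *et al* (1999)) and vector-valued objectives (Lucambio Pérez & Prudente (2026)); see also the survey of Hager & Zhang (2006). These results for inexact searches retain a sufficient decrease condition such as the Armijo condition (1.6).

That condition is hard to test accurately near a solution. Hager & Zhang (2005) therefore proposed the approximate Wolfe conditions, which consist of (1.7) with $\sigma_2<1$ and a loose bound on $f_{k+1}$. Their global convergence theory, however, assumes (1.6). Dai & Kou (2013) obtained convergence for their own methods after adding a summable tolerance to (1.6), still with $\delta>0$. This leads to the question whether the FR method needs (1.6) at all.

We study two replacements for (1.6). The first is

$$f_k-f_{k+1}\ge-\delta_k\alpha_kg_k^Td_k,\qquad \delta_1\ge\delta_2\ge\cdots\ge0.\tag{1.8}$$

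The second, which is weaker, is

$$f_{k+1}\le f_k+\eta/k,\tag{1.9}$$

where $\eta\ge0$ is any constant. For $\sigma_1+\sigma_2\le1$, we prove that (1.7) and (1.8) guarantee global convergence on each of the following classes exactly under the condition shown.

| Objective functions | Search parameters | Necessary and sufficient condition |
|---|---|---|
| bounded below, Lipschitz gradient | all | $\sum\delta_k/k=\infty$ |
| $C^2$, bounded level set | $\sigma_1+2\sigma_2>1$ | $\sum\delta_k=\infty$ |
| $C^2$, bounded level set | $\sigma_1+2\sigma_2\le1$ | none: $\delta_k\equiv0$ is allowed |

The last row is our main result. For the strong Wolfe search it says that (1.6) can be replaced by $f_{k+1}\le f_k$ if and only if $\sigma\le\frac13$. In that row even (1.9), whose tolerances are not summable, is enough if the iterates are bounded. The last two rows remain true if a semialgebraic function with a locally Lipschitz gradient is added to $f$ and the level set stays bounded. Thus Huber and squared hinge losses are admitted.

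Sufficiency in the first row needs only the argument of Dai & Yuan (1996). To our knowledge the other assertions are new. The Polak–Ribière method has no analogue of the last row, as the examples of Powell (1984) show.

Section 2 proves the convergence results, together with a corresponding result for the method of Dai & Yuan (1999). Section 3 gives the counterexamples.

## 2. Sufficient conditions

Throughout, $0<\sigma_1<1$ and $0\le\sigma_2<\infty$. We consider infinite runs with

$$g_k\ne0,\qquad \alpha_k\ge0,\qquad g_k^Td_k\le0\qquad\text{for all }k.$$

We use two alternative sets of assumptions. The first is that of Dai & Yuan (1996).

**Assumptions 2.1** (1) $f$ is bounded below. (2) $f$ is differentiable, with a Lipschitz continuous gradient, on a neighbourhood of the level set $\{x\mid f(x)\le f_1\}$.

**Assumptions 2.2** (1) The sequence $\{x_k\}$ is bounded. (2) On $\mathbb R^n$, $f$ is the sum of a $C^2$ function and a differentiable semialgebraic function with a locally Lipschitz gradient. Either term may be zero.

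Part (1) of Assumptions 2.2 holds whenever the level set is bounded and $f_k\le f_1$ for all $k$.

Let $u_k$ be a positive multiple of $d_k$, write $x_{k+1}-x_k=\lambda_ku_k$, put $u_0=0$, and define

$$t_k=\|u_k\|^2,\qquad \rho_k=-g_k^Tu_k,\qquad \pi_k=-\alpha_kg_k^Td_k=\lambda_k\rho_k.\tag{2.1}$$

If $L>0$ is a Lipschitz constant of $g$ on the set of iterates, then (1.7) gives $(1-\sigma_1)\rho_k\le(g_{k+1}-g_k)^Tu_k\le L\lambda_kt_k$. Hence

$$Lt_k\pi_k\ge(1-\sigma_1)\rho_k^2.\tag{2.2}$$

The first lemma collects known relations (Dai & Yuan (1996), Dai *et al* (1999)).

**Lemma 2.3** For the FR method, let $u_k=d_k/\|g_k\|^2$. Then

$$u_k-u_{k-1}=-\frac{g_k}{\|g_k\|^2},\qquad t_k-t_{k-1}=\frac{2\rho_k-1}{\|g_k\|^2},\qquad \rho_{k+1}=1-g_{k+1}^Tu_k.\tag{2.3}$$

Condition (1.7) is equivalent to

$$1-\sigma_2\rho_k\le\rho_{k+1}\le1+\sigma_1\rho_k.\tag{2.4}$$

If it holds at every iteration, then

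$$\rho_k<\frac1{1-\sigma_1},\qquad \max\{\rho_k,\rho_{k+1}\}\ge\frac1{1+\sigma_2}.\tag{2.5}$$

*Proof.* The first identity is (1.3) divided by $\|g_k\|^2$. The second follows by squaring $u_{k-1}=u_k+g_k/\|g_k\|^2$. The third follows by multiplying the first, at index $k+1$, by $g_{k+1}^T$, and it turns (1.7) into (2.4). Since $\rho_1=1$, the right half of (2.4) gives the first bound in (2.5) by induction. The left half gives the second. □

If $\sigma_1+\sigma_2\le1$, the same induction gives $\rho_{k+1}\ge1-(1-\sigma_1)\rho_k>0$, so descent is automatic.

Next we consider the error of the trapezoidal rule,

$$E(x,y)=f(y)-f(x)-\tfrac12\big(g(x)+g(y)\big)^T(y-x).$$

By (1.7),

$$f_k-f_{k+1}\ge\tfrac12(1-\sigma_2)\pi_k-|E(x_k,x_{k+1})|.\tag{2.6}$$

For a quadratic $E$ vanishes, which is the observation behind the approximate Wolfe conditions of Hager & Zhang (2005). In general $E$ can cancel the whole decrease of a step, so we shall estimate it on average.

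Suppose that $g$ has Lipschitz constant $L$ on a ball containing $x,y,x',y'$. Let $\|y-x\|=\|y'-x'\|=s$ and $\|x-x'\|,\|y-y'\|\le\Delta$. Then

$$|E(x,y)|\le\tfrac12Ls^2,\qquad |E(x,y)-E(x',y')|\le3L\Delta s.\tag{2.7}$$

Indeed, $E(x,y)=W^T(y-x)$ with

$$W=\int_0^1g(x+\tau(y-x))\,d\tau-\tfrac12\big(g(x)+g(y)\big),\qquad \|W\|\le \tfrac12Ls.$$

Passing to $x',y'$ changes $W$ by at most $2L\Delta$ and $y-x$ by at most $2\Delta$.

**Lemma 2.4** Let $f$ be as in Assumptions 2.2, let $B$ be a closed ball and let $\varepsilon>0$. There is an integer $N$ such that every segment in $B$ can be cut at no more than $N$ points so that

$$|E(x,y)|\le\varepsilon\|y-x\|^2$$

whenever $x$ and $y$ lie in the same closed piece.

*Proof.* Parametrize the segment as $a+\tau e$ with $\|e\|=1$, and let $\varphi(\tau)=f(a+\tau e)$. Since $\varphi'$ is Lipschitz continuous, integration by parts gives

$$E(a+\tau_1e,a+\tau_2e)=\int_{\tau_1}^{\tau_2}\Big(\frac{\tau_1+\tau_2}2-\tau\Big)\varphi''(\tau)\,d\tau.$$

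The weight has integral zero. Therefore $|E|\le\varepsilon(\tau_2-\tau_1)^2/4$ if $\varphi''$ stays within $\varepsilon$ of a constant on $(\tau_1,\tau_2)$. As $E$ is linear in $f$, it suffices to find pieces with this property for each of the two terms of $f$, and then to use both sets of cut points.

For the $C^2$ term the Hessian is uniformly continuous on $B$, so a fixed number of equal pieces will do.

For the semialgebraic term we use the uniform finiteness theorem (van den Dries (1998), Chapter 3): if $S\subset\mathbb R^l\times\mathbb R$ is semialgebraic, there is an $N'$ such that each fibre $\{\tau\mid(w,\tau)\in S\}$ is a union of at most $N'$ points and intervals. By the Tarski–Seidenberg theorem, the sets

$$S_j=\{(a,e,\tau)\mid\varphi''(\tau)\text{ exists and }j\varepsilon\le\varphi''(\tau)<(j+1)\varepsilon\},\qquad j\in\mathbb Z,$$

are semialgebraic. The gradient is Lipschitz continuous on $B$, so the fibres of a fixed finite collection of the $S_j$ cover almost every point of every segment in $B$. Cut the segment at the boundary points of these fibres, whose number is bounded independently of the segment. Each open piece meets one of the fibres and contains none of its boundary points, so it lies in that fibre. □

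The next lemma takes the place of the Zoutendijk condition. Its proof begins with an idea that Gilbert & Nocedal (1992) used for the nonnegative Polak–Ribière method: bounded iterates whose directions turn slowly cannot take many long steps. We go on to show that the short steps reduce $f$ by a fixed amount each time a large value of $t_k$ doubles.

**Lemma 2.5** Consider any iteration (1.2) that satisfies Assumptions 2.2, (1.7) with $\sigma_2<1$, and (1.9). Suppose that, for some $C>0$ and all $k\ge1$,

$$\|u_k-u_{k-1}\|\le C,\qquad t_k-t_{k-1}\le C,\qquad\max\{\rho_k,\rho_{k+1}\}\ge\tfrac12.\tag{2.8}$$

If $\eta=0$, or if $\{t_k\}$ is nondecreasing, then $\{t_k\}$ is bounded.

*Proof.* Let $B$ be a closed ball containing every point within distance 1 of an iterate. Let $D$ be its diameter and let $L>0$ be a Lipschitz constant of $g$ on $B$. Put

$$\kappa=\frac{(1-\sigma_1)(1-\sigma_2)}{16L},\qquad A=4CD,\qquad K=\max\Big\{6A,\frac{24AC\eta}\kappa\Big\},\qquad\varepsilon=\frac\kappa{72K^2}.$$

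Take $N$ from Lemma 2.4, and an integer $M\ge2$ with $K^2NL/M\le\kappa/72$. Finally choose $T_0\ge\max\{1,2CM\}$ so large that

$$2CM^2DT_0^{-1/2}\le1,\qquad 6ACKLM^2T_0^{-1/2}\le\kappa/72.$$

Suppose that $T\ge T_0$ and that the indices $1\le p\le q$ satisfy

$$t_{p-1}<T,\qquad T\le t_k<2T\quad(p\le k<q),\qquad t_q\ge2T.\tag{2.9}$$

We claim that

$$f_p-f_q\ge\frac\kappa{24C}.\tag{2.10}$$

Write $I=\{p,\dots,q-1\}$, $m=q-p$ and $h=T^{-1/2}$. From $T<t_q-t_{p-1}\le C(m+1)$ we obtain

$$m\ge T/(2C)\ge M.\tag{2.11}$$

*Long steps.* For $k\in I$ let $e_k=u_k/\|u_k\|$ and $s_k=\|x_{k+1}-x_k\|$. For $p<k<q$,

$$\|e_k-e_{k-1}\|\le2\|u_k-u_{k-1}\|/\|u_k\|\le2Ch.\tag{2.12}$$

Summation by parts gives

$$\sum_{k\in I}s_k=e_{q-1}^T(x_q-x_p)-\sum_{k=p+1}^{q-1}(e_k-e_{k-1})^T(x_k-x_p)\le D+2CDmh\le Amh,\tag{2.13}$$

because $2Cmh\ge\sqrt T\ge1$.

Call $k\in I$ *long* if $s_k>Kh$, and *short* otherwise. By (2.13) there are at most $Am/K\le m/6$ long indices. For $k\in I$ we have $T\le t_k\le Ck$, so $\eta/k\le C\eta h^2$. Thus (1.9) yields

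$$\sum_{k\text{ long}}(f_k-f_{k+1})\ge-\frac{Am}KC\eta h^2\ge-\frac{\kappa mh^2}{24}.\tag{2.14}$$

*Short steps.* At least $\lfloor m/2\rfloor\ge m/3$ indices in $I$ have $\rho_k\ge\frac12$, and at least $m/6$ of these are short. For each of them, (2.2) and $t_k<2T$ give $\frac12(1-\sigma_2)\pi_k\ge\kappa h^2$. Since every $\pi_k$ is nonnegative,

$$\sum_{k\text{ short}}\tfrac12(1-\sigma_2)\pi_k\ge\frac{\kappa mh^2}6.\tag{2.15}$$

*Errors on the short steps.* Divide $I$ into at most $2m/M$ groups, each of at most $M$ consecutive indices. For a group $J=\{a,\dots,b-1\}$ let $\ell_J=\sum_{k\in J}s_k\le MD$. We straighten the path by setting

$$y_k=x_a+(s_a+\dots+s_{k-1})e_a,\qquad a\le k\le b.$$

By (2.12), $\|x_k-y_k\|\le2CMh\ell_J\le1$. Hence the points $y_k$ lie, in order, on a segment in $B$.

Cut this segment as in Lemma 2.4. At most $N$ of the segments $[y_k,y_{k+1}]$ have a cut point strictly between their ends, and for these we use the first bound in (2.7). Each of the others lies in one piece. Returning to the points $x_k$ by the second bound in (2.7), we find

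$$\sum_{k\in J,\ k\text{ short}}|E(x_k,x_{k+1})|\le K^2h^2\big(\varepsilon|J|+\tfrac12NL\big)+6CKLM^2h^2\ell_J.$$

Summing over the groups and using (2.13) gives

$$\sum_{k\text{ short}}|E(x_k,x_{k+1})|\le mh^2\Big(K^2\varepsilon+\frac{K^2NL}M+6ACKLM^2h\Big)\le\frac{\kappa mh^2}{24}.\tag{2.16}$$

Relations (2.6) and (2.14)–(2.16) show that $f_p-f_q\ge\kappa mh^2/12$. Together with (2.11), this proves (2.10).

*Conclusion.* Assume that $\{t_k\}$ is unbounded. For $j\ge0$ let $q_j$ be the first index with $t_{q_j}\ge2^{j+1}T_0$. Let $p_j-1$ be the last earlier index at which $t_k<2^jT_0$; it exists because $t_0=0$. Then $p_j$ and $q_j$ satisfy (2.9) with $T=2^jT_0$.

Since $t_{p_{j+1}}\ge2^{j+1}T_0$, we have $p_{j+1}\ge q_j$, with equality if $\{t_k\}$ is nondecreasing. If $\eta=0$, then $\{f_k\}$ is nonincreasing. In either case

$$f_{p_{j+1}}\le f_{q_j}\le f_{p_j}-\frac{\kappa}{24C}\qquad\text{for all }j.$$

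This is impossible, because $f$ is bounded on $B$. □

We now prove the convergence theorem. Theorem 2.3 of Dai & Yuan (1996) is the case $\delta_k\equiv\delta$ of part (a).

**Theorem 2.6** Consider the FR method (1.2)–(1.4). Suppose that $g_k\ne0$, $g_k^Td_k\le0$ and (1.7) hold for all $k$. Then $\liminf\|g_k\|=0$ in each of the following cases.

(a) Assumptions 2.1 hold, and (1.8) holds with $\sum\delta_k/k=\infty$.

(b) Assumptions 2.2 hold, $\sigma_2<1$, and (1.8) holds with $\sum\delta_k=\infty$.

(c) Assumptions 2.2 hold, $\sigma_1+2\sigma_2\le1$, and (1.9) holds for some $\eta\ge0$.

*Proof.* Suppose that the conclusion is false, so that $\|g_k\|\ge\gamma>0$ for all $k$. Let $u_k=d_k/\|g_k\|^2$. By Lemma 2.3, the first two inequalities of (2.8) hold with

$$C=\max\Big\{\frac1\gamma,\ \frac{1+\sigma_1}{(1-\sigma_1)\gamma^2}\Big\},$$

and the third holds if $\sigma_2<1$. In all three cases $\{f_k\}$ is bounded below and $g$ is Lipschitz continuous on the set of iterates. Under (1.8), relations (2.2) and (2.5) give

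$$f_{2j-1}-f_{2j+1}\ge\frac{1-\sigma_1}{L(1+\sigma_2)^2}\cdot\frac{\delta_{2j}}{\max\{t_{2j-1},t_{2j}\}}.\tag{2.17}$$

In case (a) we use $t_k\le Ck$. Since $\{\delta_k\}$ is nonincreasing, $\sum\delta_{2j}/j=\infty$. So (2.17) gives $f_k\to-\infty$, a contradiction.

In case (b), condition (1.9) holds with $\eta=0$, so $\{t_k\}$ is bounded by Lemma 2.5. Since $\sum\delta_{2j}=\infty$, (2.17) gives the same contradiction.

In case (c), we have $\rho_1=1$, and (2.4)–(2.5) give

$$\rho_{k+1}\ge1-\frac{\sigma_2}{1-\sigma_1}\ge\frac12.$$

By (2.3), $\{t_k\}$ is nondecreasing. Moreover $\sigma_2<\frac12$, so $\max\{\rho_k,\rho_{k+1}\}\ge\frac23$. With $G=\sup\|g_k\|<\infty$, it follows that $t_{k+1}-t_{k-1}\ge1/(3G^2)$. Thus $t_k\to\infty$, which contradicts Lemma 2.5. □

Taking $\sigma_1=\sigma_2=\sigma$ in part (c), we obtain the following result.

**Corollary 2.7** Let $f\in C^2(\mathbb R^n)$ and let $\{x\mid f(x)\le f_1\}$ be bounded. Suppose that the stepsizes of the FR method satisfy

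$$f_{k+1}\le f_k,\qquad|g_{k+1}^Td_k|\le-\sigma g_k^Td_k,\qquad 0<\sigma\le\tfrac13.$$

Then the method generates descent directions and is globally convergent.

Lemma 2.5 also applies to the method of Dai & Yuan (1999), for which

$$\beta_k=\frac{\|g_k\|^2}{d_{k-1}^T(g_k-g_{k-1})}.\tag{2.18}$$

Here the whole parameter range of the approximate Wolfe conditions is admitted.

**Corollary 2.8** Consider the method (1.2), (1.3), (2.18), with $g_k\ne0$ for all $k$. If Assumptions 2.2, (1.7) with $\sigma_2<1$, and (1.9) hold, then $\liminf\|g_k\|=0$.

*Proof.* Put $m_k=-g_k^Td_k$, so that $m_1>0$. If $m_k>0$, then $l_k=-g_{k+1}^Td_k/m_k$ lies in $[-\sigma_2,\sigma_1]$. From (1.3) and (2.18),

$$m_{k+1}=\frac{\|g_{k+1}\|^2}{1-l_k}>0,\qquad\beta_{k+1}=\frac{m_{k+1}}{m_k}.$$

As in Dai & Yuan (1999), take $u_k=d_k/m_k$. Then $\rho_k=1$ and

$$u_{k+1}-u_k=-(1-l_k)\frac{g_{k+1}}{\|g_{k+1}\|^2},\qquad t_{k+1}-t_k=\frac{1-l_k^2}{\|g_{k+1}\|^2}.$$

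The gradients are bounded, so $t_k$ increases to infinity. If $\inf\|g_k\|>0$, then (2.8) holds, and this contradicts Lemma 2.5. □

## 3. Necessary conditions

We now show that the two conditions on $\{\delta_k\}$ in Theorem 2.6, and the bound $\sigma_1+2\sigma_2\le1$, are exact. We say that the FR method *fails* on $f$ if it has an infinite run with $\inf\|g_k\|>0$ in which every direction is a descent direction, every stepsize is positive, (1.7) holds, and (1.8) holds strictly. The function values of such a run decrease strictly.

**Theorem 3.1** Let $0<\sigma_1<1$, $0\le\sigma_2<\infty$ and $\delta_1\ge\delta_2\ge\cdots\ge0$.

(a) If $\sigma_1+2\sigma_2>1$ and $\sum\delta_k<\infty$, then the FR method fails on a $C^\infty$ function of two variables that has a Lipschitz gradient and bounded level sets.

(b) If $\sum\delta_k/k<\infty$, then the FR method fails, with $g_{k+1}^Td_k=0$ for all $k$, on each of the following:

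&emsp;(i) a function of four variables that has a Lipschitz gradient and bounded level sets;

&emsp;(ii) a $C^\infty$ function of three variables that is bounded below and has a Lipschitz gradient.

The two parts are proved in Lemmas 3.3 and 3.4. As in Powell (1984), we prescribe the run first and fit a function to it afterwards. Given $u_0=0$ and vectors $u_k\ne u_{k-1}$, we define

$$g_k=-\frac{u_k-u_{k-1}}{\|u_k-u_{k-1}\|^2},\qquad\rho_k=-g_k^Tu_k.\tag{3.1}$$

Then the identities (2.3) hold. The next lemma shows that only the tail of the run has to be constructed. In it, $P$ denotes projection onto the first two coordinates.

**Lemma 3.2** Suppose that $Pu_k\neq0$, $\rho_k>0$ and (2.4) hold for all $k\ge1$, and that $\inf\|g_k\|>0$. Let $F$ be a $C^1$ function and let $x_k$, $k\ge k_0$, be points such that $\{Px_k\}$ is bounded and

$$x_{k+1}=x_k+\lambda_ku_k,\quad\lambda_k>0,\quad\nabla F(x_k)=g_k,\quad F(x_k)-F(x_{k+1})>\delta_k\lambda_k\rho_k.\tag{3.2}$$

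Then the FR method fails on $F+\psi$ for some $C^\infty$ function $\psi$ with compact support.

*Proof.* For $k=k_0-1,\dots,1$ in turn, put $x_k=x_{k+1}-\lambda_ku_k$, with $\lambda_k>0$ so large that $\|Px_k\|\ge2+\sup_{j>k}\|Px_j\|$. The balls of radius $\frac12$ about the new points are disjoint and contain no other iterate. A smooth $\psi$ supported in these balls can give $F+\psi$ any values and gradients at their centres. We choose them so that $F+\psi$ satisfies (3.2) for all $k\ge1$.

By (2.3), the vectors $d_k=\|g_k\|^2u_k$ satisfy (1.3)–(1.4). The stepsizes $\alpha_k=\lambda_k/\|g_k\|^2$ produce the points $x_k$. Finally, (2.4) gives (1.7), and (3.2) gives (1.8) strictly. □

From now on we identify $\mathbb R^2$ with $\mathbb C$. The first example borrows from Dai & Yuan (1996) the device of raising $\rho_k$ for several iterations and then overshooting. They used it to make $\rho_k$ negative. We need only $\rho_k<\frac12$, which allows $t_k$ to decrease and the directions to become periodic.

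**Lemma 3.3** If $\sigma_1+2\sigma_2>1$ and $\sum\delta_k<\infty$, then the FR method fails on some $f\in C^\infty(\mathbb R^2)$ that equals $\|x\|^2$ outside a compact set.

*Proof.* Choose $N\ge2$ with $\sigma_2(1-\sigma_1^N)/(1-\sigma_1)>\frac12$. Define a sequence of period $p=N+2$ by

$$\rho_k=\frac{1-\sigma_1^k}{1-\sigma_1}\quad(1\le k\le N),\qquad\rho_{N+1}=\max\{1-\sigma_2\rho_N,\tfrac14\},\qquad\rho_{N+2}=1.$$

It is positive and satisfies (2.4). Also $\rho_{N+1}<\frac12$ and $\rho_{N+3}=1$.

*The directions.* Let $u_1=1$ and, for $k\ge2$,

$$u_k=\zeta_ku_{k-1},\qquad\zeta_k=\frac{\rho_k+i\tau_k}{\rho_k-1+i\tau_k},$$

where the real numbers $\tau_k$ have period $p$ and are nonzero when $\rho_k=1$. Then

$$-g_k^Tu_k=\operatorname{Re}\frac{u_k}{u_k-u_{k-1}}=\rho_k,$$

in agreement with (3.1).

Take $\tau_{N+1}=0$, so that $|\zeta_{N+1}|<1$. Take $\tau_2,\dots,\tau_N$ so large that $Z=\zeta_2\cdots\zeta_{N+1}$ satisfies $0<|Z|<1$. Roots of unity are dense in the unit circle, so there is one, $\omega$, with $\omega^4\ne1$ and $\operatorname{Re}(\omega/Z)>1$. The equations

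$$ab=1-\operatorname{Re}(\omega/Z)<0,\qquad a+b=\operatorname{Im}(\omega/Z)$$

have a real solution with $a,b\neq0$. Setting $\tau_{N+2}=-1/a$ and $\tau_{N+3}=-1/b$ gives

$$\zeta_{N+2}\zeta_{N+3}=(1+ia)(1+ib)=\omega/Z.$$

Hence $u_{k+p}=\omega u_k$ for all $k\ge1$. Let $Q$ be $p$ times the order of $\omega$. Then $\{u_k\}_{k\ge1}$ and $\{g_k\}_{k\ge2}$ have period $Q$, and $u_1+\dots+u_Q=0$.

*The limit cycle.* The subspace $V=\{\mu\in\mathbb R^Q\mid\sum\mu_ku_k=0\}$ contains $(1,\dots,1)$. Let $J$ be a nonempty proper subset of $\{1,\dots,Q\}$. The vectors $u_1,\dots,u_Q$ are nonzero and include the pairwise nonparallel vectors $1,\omega,\omega^2$. So one of the families $\{u_k\}_{k\in J}$ and $\{u_k\}_{k\notin J}$ spans the plane, and their spans share a nonzero vector. It follows that $\sum_{k\in J}\mu_ku_k$ does not vanish identically on $V$.

Finitely many proper subspaces cannot cover a neighbourhood of $(1,\dots,1)$ in $V$. We can therefore choose a positive $\mu\in V$ for which all these sums are nonzero. Extend $\mu$ periodically, and put $z_1=0$ and $z_{k+1}=z_k+\mu_ku_k$. Then $\{z_k\}$ has period $Q$, and $z_2,\dots,z_{Q+1}$ are distinct. Let $F$ be a $C^\infty$ function that equals $g_k^T(x-z_k)$ near $z_k$ for $2\le k\le Q+1$, and equals $\|x\|^2$ outside a compact set.

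*The iterates.* Put

$$H=2\max_k\mu_k\rho_k,\qquad h_k=H\sum_{j\ge k}(\delta_j+2^{-j}).$$

For $k\ge2$ we construct vectors $y_k$ and real numbers $\nu_k$ such that

$$g_k^Ty_k=h_k,\qquad y_{k+1}-y_k=\nu_ku_k.\tag{3.3}$$

If $\rho_{k+1}=1$, then $g_{k+1}^Tu_k=0\ne g_k^Tu_k$, so $g_k$ and $g_{k+1}$ are independent. For such $k$ we define $y_k$ by $g_k^Ty_k=h_k$ and $g_{k+1}^Ty_k=h_{k+1}$.

For every other $k$ we work backwards from the next index of that kind. We put $y_k=y_{k+1}-\nu_ku_k$ and choose $\nu_k$ so that $g_k^Ty_k=h_k$, which is possible since $\rho_k\ne0$.

The second equation of (3.3) also holds when $\rho_{k+1}=1$, because $y_{k+1}-y_k$ is then orthogonal to $g_{k+1}$ and hence parallel to $u_k$.

Each $y_k$ is a linear function of $h_k,\dots,h_{k+p}$ whose coefficients are periodic in $k$. Thus $y_k\to0$ and $\nu_k\to0$. Let $x_k=z_k+y_k$ and $\lambda_k=\mu_k+\nu_k$. For large $k$ we have $0<\lambda_k<2\mu_k$, $\nabla F(x_k)=g_k$ and

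$$F(x_k)-F(x_{k+1})=h_k-h_{k+1}>H\delta_k\ge\delta_k\lambda_k\rho_k.$$

Lemma 3.2 completes the proof. □

In the remaining examples $t_k$ tends to infinity and the steps are short, but the second derivatives of $f$ oscillate on the scale of a single step.

**Lemma 3.4** If $\sum\delta_k/k<\infty$, then the FR method fails, with $g_{k+1}^Td_k=0$ for all $k$, on a function of each of the kinds (i) and (ii) in Theorem 3.1(b).

*Proof.* Write $x=(\xi,z)$ with $\xi\in\mathbb C$, where $z\in\mathbb C$ in case (i) and $z\in\mathbb R$ in case (ii).

*The directions.* Let $u_k=(v_k,a_k)$, where $v_1=a_1=1$ and

$$v_{k+1}=\Big(1+\frac i{\sqrt k}\Big)v_k,\qquad a_{k+1}=\begin{cases}(1+i/k)a_k,&\text{in case (i)},\\ a_k,&\text{in case (ii)}.\end{cases}$$

Then $|v_k|=\sqrt k$, $|a_k|\ge1$, and $\{a_k\}$ is bounded. Put $e_k=v_k/\sqrt k$. The difference $u_{k+1}-u_k=(ie_k,a_{k+1}-a_k)$ is orthogonal to $u_k$. So (3.1) gives

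$$g_{k+1}^Tu_k=0,\qquad\rho_k=1,\qquad g_{k+1}=(-ie_k,0)+O(1/k).\tag{3.4}$$

In particular, (2.4) holds and $\|g_k\|\to1$.

*The iterates.* Define

$$R_k=1+k^{-1/2}+2\sum_{j\ge k}\frac{\delta_j}j,\qquad\Delta_k=R_k-R_{k+1}>\frac{2\delta_k}k.$$

The hypothesis forces $\delta_k\to0$. Hence $k\Delta_k\to0$, and clearly $\sum\Delta_k<\infty$. Let

$$b_k=\sqrt kR_k-\sqrt{k-1}R_{k+1},\qquad\xi_k=-(b_k+iR_{k+1})e_k.$$

Since $e_{k+1}=e_k(\sqrt k+i)/\sqrt{k+1}$, direct multiplication gives

$$\xi_{k+1}=\big(\sqrt{k+1}R_{k+2}-\sqrt kR_{k+1}-iR_{k+1}\big)e_k.$$

Therefore $\xi_{k+1}-\xi_k=\lambda_kv_k$, where

$$\lambda_k=\Delta_k-\sqrt{1+1/k}\,\Delta_{k+1}+\big(\sqrt{1+1/k}-\sqrt{1-1/k}\big)R_{k+1}=\frac{R_{k+1}}k+\theta_k,$$

with $k\theta_k\to0$ and $\sum|\theta_k|<\infty$. Thus, for large $k$,

$$\frac1{2k}\le\lambda_k\le\frac2k.\tag{3.5}$$

Put $z_1=0$, $z_{k+1}=z_k+\lambda_ka_k$ and $x_k=(\xi_k,z_k)$. In case (ii), $z_k\to\infty$. In case (i),

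$$\lambda_ka_k=-iR_{k+1}(a_{k+1}-a_k)+\theta_ka_k.$$

Here $\{R_k\}$ is monotone and bounded and $\{a_k\}$ is bounded, so summation by parts shows that $\{z_k\}$ is bounded.

In both cases $b_k$ and $e_k-e_{k-1}$ are $O(k^{-1/2})$. With (3.4), this gives

$$|\xi_k|=R_k+O(1/k),\qquad(\xi_k/|\xi_k|,0)=g_k+O(k^{-1/2}).\tag{3.6}$$

*Separation of the iterates.* We claim that, if $k_0$ is large enough,

$$\|x_j-x_k\|\ge\tfrac18k^{-1/2}\qquad(j>k\ge k_0).\tag{3.7}$$

If $j\le k+\sqrt k$, each $v_l$ with $k\le l<j$ makes an angle of at most one radian with $v_k$. Hence $|\xi_j-\xi_k|\ge\lambda_k\sqrt k\ge\frac12k^{-1/2}$.

If $k+\sqrt k<j\le2k$, each $a_l$ with $k\le l<j$ makes an angle of at most one radian with $a_k$. Hence, by (3.5), $|z_j-z_k|\ge(\cos1)(j-k)/(4k)\ge\frac18k^{-1/2}$.

If $j>2k$, then (3.6) gives $|\xi_k|-|\xi_j|\ge(1-2^{-1/2})k^{-1/2}-O(1/k)$. This proves (3.7).

*The function.* Note that $|\xi_k|\ge1$. Choose a nonnegative $C^\infty$ function $F_0$ with bounded Hessian that equals $|\xi|$ near every $x_k$. In case (i) the iterates are bounded, and we take $F_0=\|x\|^2$ outside a compact set. In case (ii) we take a function of $\xi$ alone that equals $|\xi|$ for $|\xi|\ge\frac12$.

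Let $\chi$ be a $C^\infty$ function that is supported in the unit ball and equals 1 near the origin. With $r_k=k^{-1/2}/20$, define

$$\psi_k(x)=\chi\Big(\frac{x-x_k}{r_k}\Big)\Big[R_k-F_0(x_k)+\big(g_k-\nabla F_0(x_k)\big)^T(x-x_k)\Big],\qquad F=F_0+\sum_{k\ge k_0}\psi_k.$$

By (3.7) the supports of the $\psi_k$ are disjoint. By (3.6), uniformly in $x$,

$$\psi_k=O(r_k^2),\qquad\nabla\psi_k=O(r_k),\qquad\nabla^2\psi_k=O(1).$$

So the series and the series of gradients converge uniformly, and the partial sums have uniformly bounded Hessians. It follows that $F$ is bounded below and has a Lipschitz gradient. In case (i) its level sets are bounded. In case (ii) the sum is locally finite, so $F\in C^\infty$.

Finally, for $k\ge k_0$ we have $\nabla F(x_k)=g_k$ and, by (3.5),

$$F(x_k)-F(x_{k+1})=\Delta_k>2\delta_k/k\ge\delta_k\lambda_k\rho_k.$$

Lemma 3.2 now applies, and its correction $\psi$ preserves the stated properties of $F$. □

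This proves Theorem 3.1, and with Theorem 2.6 it establishes the table in Section 1.

The choice $\delta_k\equiv0$ in Theorem 3.1(a) shows that the bound $\sigma_1+2\sigma_2\le1$ in Theorem 2.6(c), and the constant $\frac13$ in Corollary 2.7, cannot be increased. The same choice in Theorem 3.1(b) shows that both parts of Assumptions 2.2 matter: boundedness cannot be omitted, even for $C^\infty$ functions, and a Lipschitz gradient alone is not enough, even when the level sets are bounded. We do not claim that the tolerance $\eta/k$ in (1.9) is the largest possible, and our results do not cover a tolerance that stays fixed as $k$ grows.
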